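# Quantum Private Federated Learning Without a Trusted Server: A Threshold at δ = ε/N for Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We study federated learning in dimension $d$ by $N$ clients with $n$ records each, when all parties may exchange quantum messages. Each client must remain $(\epsilon,\delta)$-differentially private however the server and the other clients behave, and there is no trusted setup. We assume $\epsilon\le1$, $\delta\le1/2$ and $\delta\ln(2/\delta)\le\epsilon$.

First, we prove that every such protocol, however interactive, has worst-case normalized excess risk at least a constant times
$$\min\left\{1,\ \frac1{\sqrt{nN}}+\min\left\{\frac{\sqrt d}{\epsilon n\sqrt N},\ \frac{\sqrt d}{nN\sqrt{\epsilon\delta}},\ \frac1{\sqrt{\delta nN}}\right\}\right\}$$
for convex Lipschitz losses and i.i.d. data. Second, this bound is tight up to logarithms for linear losses, and for all convex losses when $\delta\le\epsilon/N$. In the remaining cases it is tight up to a further factor $\sqrt d$. Thus quantum communication gains at most logarithms when $\delta\le\epsilon/N$. Above that threshold, there are regimes where it beats every classical protocol by a polynomial factor. Third, if all parties follow the protocol, then every trusted-server mechanism on a finite domain can be reproduced, inefficiently, with arbitrarily small loss in accuracy and privacy.

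## 1 Introduction

Distrusting the server in federated learning (FL) is costly. With a trusted server, the privacy term in the excess risk of convex learning has order $\sqrt d/(\epsilon nN)$ [3]. Lowy and Razaviyayn [1] showed that without one it becomes $\sqrt d/(\epsilon n\sqrt N)$ for a broad class of algorithms. Each client has to supply its own noise, and the $N$ noises add up.

The same gap is familiar in physics. Averaging $N$ independent probes gives error $1/\sqrt N$, whereas coherent probes reach the Heisenberg limit $1/N$ [8]. Their noise arises once, at the final measurement, and nobody has to be trusted to add it. We ask whether this can replace a trusted server.

Client $i\in[N]$ holds $X_i=(x_{i,1},\dots,x_{i,n})$, drawn independently from a distribution $\mathcal D_i$ on $\mathcal X$. The data are *i.i.d.* if all $\mathcal D_i$ coincide. The goal is to solve
$$\min_{w\in\mathcal W}\Big\{F(w):=\frac1N\sum_{i=1}^N\mathbb E_{x\sim\mathcal D_i}f(w,x)\Big\}.$$
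The *excess risk* of an output $\hat w$ is $\mathbb EF(\hat w)-F(w^*)$, where $w^*$ is a minimizer. Data and output are classical.

**Protocols and Privacy:** The server exchanges finitely many finite-dimensional quantum messages with the clients, in a fixed order, and then measures to produce its output. All parties have private quantum memory and unlimited computing power. Adaptive scheduling is covered by polling every client in every round. Messages between clients pass through the server. The parties start uncorrelated, and may build any entanglement or shared randomness by sending messages.

A client's behavior on a given data set is its *strategy*. A client is *classical* if it measures each incoming message in a fixed basis and replies with basis states.

**Definition 1.** Two strategies are *$(\epsilon,\delta)$-indistinguishable* if, for every quantum adversary that interacts with one of them and then accepts or rejects, the two acceptance probabilities satisfy $p\le e^\epsilon p'+\delta$ and $p'\le e^\epsilon p+\delta$. A protocol is *$(\epsilon,\delta)$-private* if each client's strategies on any two data sets differing in one record are $(\epsilon,\delta)$-indistinguishable.

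This is the client-side differential privacy (DP) of [1], later named inter-silo record-level DP, with an adaptive adversary and the usual quantum form of the DP inequality [11].

**Notation and Assumptions:** Put $m=nN$. We write $a\lesssim b$ for inequality up to a universal constant. The notations $\widetilde O$ and $\widetilde\Theta$ hide polylogarithmic factors in $n,N,d,1/\delta$. Let $\mathrm{clip}_B$ be projection onto $[-B,B]$.

**Assumption 1.** $\mathcal W\subset\mathbb R^d$ is closed, convex and contained in the ball of radius $D$. Each $f(\cdot,x)$ is convex and $L$-Lipschitz on $\mathbb R^d$. The set $\mathcal X$ is finite, of any size.

**Assumption 2.** $0<\epsilon\le1$, $0<\delta\le1/2$ and $\delta\ln(2/\delta)\le\epsilon$. In particular, $\delta\le\epsilon$.

Our results involve the rates
$$r_{\rm loc}=\frac{\sqrt d}{\epsilon n\sqrt N},\qquad r_{\rm H}=\frac{\sqrt d}{nN\sqrt{\epsilon\delta}},\qquad r_{\rm pub}=\frac1{\sqrt{\delta nN}},$$
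$$r^*=\min\big\{1,\ m^{-1/2}+\min\{r_{\rm loc},r_{\rm H},r_{\rm pub}\}\big\}.$$
Note that $r_{\rm H}<r_{\rm loc}$ exactly when $\delta>\epsilon/N$.

**Related Work and Our Contributions:** The closest work is discussed here. Appendix A credits the techniques we borrow.

**1. A lower bound for all quantum protocols (Theorems 3.1 and 3.2).** The lower bound of [1] covers classical algorithms that are sequentially interactive or compositional, with very small $\delta$. Gao et al. [2] attain its rate with heterogeneous data. Other classical lower bounds appear in [4–7]. Yoshida and Hayashi [12] show that quantum encodings do not improve a single private release of a bit when $\delta=0$. Spencer et al. [9] analyze particular private sensing protocols and find a tradeoff between local privacy and Heisenberg scaling. We know of no earlier bound for general interactive quantum protocols. We prove the bound $\Omega(LDr^*)$ for every protocol satisfying Definition 1.

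**2. Heisenberg scaling against a malicious server (Theorem 2.1).** Phase encodings have been proposed for secure aggregation in FL [24, 25]. We show that small phases give DP against all other parties with no client noise. The resulting privacy term is $\widetilde O(r_{\rm H})$ for linear losses and $\widetilde O(\sqrt d\,r_{\rm H})$ for convex losses. For general convex losses with $\delta>\epsilon/N$, we do not close this $\sqrt d$ gap.

**3. The optimal error for counting (Corollary 3.4).** Classically, summing $N$ private bits incurs error of order $\sqrt N$ at constant $\epsilon$ and small $\delta$ [4, 5]. The optimal quantum error is $\widetilde\Theta(\min\{N,\sqrt N/\epsilon,1/\sqrt{\epsilon\delta}\})$.

**4. Trusted-server accuracy against passive adversaries (Theorem 4.1).** Klauck [21] showed that quantum communication can reduce leakage between honest parties. Alabi and Khabiboulline [10] exhibit a quantum advantage for two-party DP. We show that against passive adversaries, any number of clients can approximately reproduce any finite trusted-server mechanism.

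## 2 Upper Bounds

Two of the three rates are classical, for i.i.d. data.

- Noisy minibatch SGD has excess risk $\widetilde O(LD(m^{-1/2}+r_{\rm loc}))$ [1, Theorem 2.1]. Its privacy proof allows adaptive queries, and its messages can be rounded at arbitrarily small cost.
- Publishing each record independently with probability $\delta$ is $(0,\delta)$-private. One pass of SGD over the published records has excess risk $O(LDr_{\rm pub})$.

The third rate comes from the following routine. A *query* is a map $g$ from $\mathcal X$ to the unit ball of $\mathbb R^k$, taken from a fixed finite list. The routine has a phase budget $\varphi>0$ and a width $s>0$. Each client answers at most $R$ queries.

**Algorithm 1 (Phase aggregation).**

1. The server prepares $\psi\in L^2(\mathbb R^k)$, the square root of the density of $N(0,s^2I)$.
2. It coherently writes $z(u)$, the position $u$ rounded to a finite grid, into a message register, together with $g$.
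3. The register visits each client. Client $i$ applies
$$|g,z\rangle\mapsto\exp\Big(\mathrm i\sum_{j=1}^n\mathrm{clip}_{\varphi/(2R)}\langle z,g(x_{i,j})\rangle\Big)|g,z\rangle .$$
4. The server uncomputes $z$, measures momentum, and divides the result by $m$.

An honest server obtains, almost exactly, the empirical mean of $g$ plus a single Gaussian noise vector. A dishonest server learns little, because one record changes the client's unitary only slightly.

**Theorem 2.1.** *There are $(\epsilon,\delta)$-private protocols with the following guarantees, for arbitrary $\mathcal D_1,\dots,\mathcal D_N$.*

1. *(Linear) If each $f(\cdot,x)$ is linear, one query gives excess risk $\widetilde O\big(LD(m^{-1/2}+r_{\rm H})\big)$.*
2. *(Convex) In general, $\widetilde O(d)$ queries give excess risk $\widetilde O\big(LD(m^{-1/2}+\sqrt d\,r_{\rm H})\big)$.*

The proof is in Appendix B.

## 3 Lower Bounds

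The proof in [1] shows that shuffling the clients amplifies privacy from $\epsilon$ to about $\epsilon/\sqrt N$. Our main tool is an amplification inequality for quantum clients. It applies to any task.

**Theorem 3.1.** *For each $i\in[N]$, let $C_i,C_i'$ be $(\epsilon,\delta)$-indistinguishable strategies. Fix a server with finitely many outputs. Let $P$ be its output law when the clients use $C_1,\dots,C_N$. Let $\bar P$ be its output law when one uniformly random client $i$ uses $C_i'$ instead. Then every real function $t$ with $|t|\le B$ satisfies*
$$|\mathbb E_{\bar P}t-\mathbb E_Pt|\le\Big(\frac{2\epsilon}{\sqrt N}+16\sqrt{\epsilon\delta}\Big)\sqrt{\mathbb E_Pt^2}+2\delta B.\tag{1}$$
*If the clients are classical, the term $16\sqrt{\epsilon\delta}$ can be deleted.*

The difficulty is that clients have memory and their interactions are interleaved. We first turn privacy against all adversaries into one matrix inequality. This splits $C_i'-C_i$ into three parts, of sizes $\epsilon$, $\sqrt{\epsilon\delta}$ and $\delta$. The first parts are nearly orthogonal across clients, so only the two smaller parts can add coherently. The proof is in Appendix C.

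**Theorem 3.2.** *There is a linear loss satisfying Assumption 1 such that every $(\epsilon,\delta)$-private protocol has excess risk $\Omega(LDr^*)$ on some i.i.d. distribution. If the clients are classical and $\delta^2\ln(2/\delta)\le\epsilon^2/N$, the bound holds with $r_{\rm H}$ removed from the definition of $r^*$.*

Letting $\delta\to0$ covers pure privacy. Together with Section 2, the theorem gives the following.

**Corollary 3.3.** *For i.i.d. data, the minimax excess risk is $\widetilde\Theta(LDr^*)$ over linear losses. Over convex losses it lies between $\Omega(LDr^*)$ and $\widetilde O(\sqrt d\,LDr^*)$. If $\delta\le\epsilon/N$, it is $\widetilde\Theta(LDr^*)$ over convex losses and is attained classically.*

For a separation, take $n=1$, $\epsilon=L=D=1$, $\delta=N^{-2/3}$ and $d=\lceil N^{1/6}\rceil$. Classical protocols have worst-case excess risk $\Omega(N^{-5/12})$. Theorem 2.1 attains the non-private rate $\widetilde O(N^{-1/2})$ for every convex loss. In contrast, the conservative choice $\delta\le1/(nN)$ lies below the threshold whenever $\epsilon\ge1/n$.

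**Corollary 3.4.** *If each client holds one bit, the optimal worst-case root mean squared error for their sum is $\widetilde\Theta(\min\{N,\sqrt N/\epsilon,1/\sqrt{\epsilon\delta}\})$.*

Theorem 3.2 and Corollary 3.4 are proved in Appendix D. For counting, a polynomial advantage also holds under Rényi DP, which has no additive failure probability (Remark B.2).

## 4 Trusted-Server Accuracy Against Passive Adversaries

Now suppose that everyone follows the protocol but nobody erases anything. All parties apply isometries and keep every register they do not send. We use a purified, multiparty form of Klauck's model [21].

**Definition 2.** Such a protocol is *passively $(\epsilon,\delta)$-private* if the following holds at every time and for every client $i$. For any two databases differing in one record of client $i$, the two states of all registers outside client $i$ satisfy the inequalities of Definition 1 under every measurement.

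**Theorem 4.1.** *Let $\mathcal M$ be an $(\epsilon,\delta)$-DP mechanism on $\mathcal X^{nN}$ with finite range, and let $\gamma>0$. There is a passively $(\epsilon,\delta+\gamma)$-private protocol whose output, on every database $\mathbf X$, is within total variation distance $\gamma$ of $\mathcal M(\mathbf X)$.*

Applied to a rounded version of the algorithm of [3], this gives excess risk $\widetilde O(LD(m^{-1/2}+\sqrt d/(\epsilon nN)))$ on i.i.d. data, however small $\delta>0$ is. No shuffler or computational assumption is needed. Theorem 3.2 therefore depends essentially on the adversary's freedom to deviate. The construction, given in Appendix E, may use exponentially many rounds.

## Appendix

## A Further Discussion of Related Work

Algorithm 1 uses Jordan's Fourier readout [15], with inner products truncated as in quantum mean estimation [16]. The use of cutting planes with isotropic gradient noise comes from [17]. Our passage from empirical to population risk follows [18].

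Deriving FL lower bounds from privacy amplification is the approach of [1]. Placing a record at a random location is studied classically in [26]. The split of precision bounds into a standard term and a Heisenberg term is familiar for memoryless channels in metrology [14]. Our additions are the domination lemma (Lemma C.1) and the control of cross terms between interleaved clients with memory. Fingerprinting with a Beta prior is from [19].

Appendix E combines Barrington's commutators [22] with the small steps used in Klauck's low-leakage protocols [21].

## B Proofs of Upper Bounds

**Lemma B.1.**

1. *With $\varphi=\sqrt{\epsilon\delta/2}$, any protocol consisting of $R$ runs of Algorithm 1 is $(\epsilon,\delta)$-private.*
2. *For any $\varphi>0$ and $\gamma\in(0,1)$, put $\ell=\sqrt{2\ln(32m/\gamma^2)}$ and $\sigma=\ell R/(\varphi m)$. For a suitable width and grid, the answer to each query $g$ is within total variation distance $\gamma$ of $N(\bar g,\sigma^2I)$, where $\bar g=\frac1m\sum_{i,j}g(x_{i,j})$.*

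*Proof.* **Privacy.** Changing one record changes the client's unitary by at most $\varphi/R$ in operator norm. Purify the adversary and replace the $R$ calls one at a time. Its two final state vectors then differ by at most $\varphi$. Hence its acceptance probabilities satisfy $\sqrt p\le\sqrt{p'}+\varphi$, and
$$p\le(1+\epsilon)p'+(1+1/\epsilon)\varphi^2\le e^\epsilon p'+\delta.$$

**Accuracy.** Take $s=\varphi/(2R\ell)$. Without clipping and rounding, the final state is $\psi(u)e^{\mathrm i\langle u,m\bar g\rangle}$. Its momentum has law $N(m\bar g,I/(4s^2))$, so the answer has law $N(\bar g,\sigma^2I)$.

Clipping affects a set of $u$ of Gaussian measure at most $2me^{-\ell^2/2}=\gamma^2/16$. It therefore moves the state by at most $\gamma/2$ in norm. The total clipped phase is $m$-Lipschitz in $u$, so a sufficiently large and fine grid moves the state by at most another $\gamma/2$, uniformly in the data. The total variation distance between outcome laws is at most the norm distance between states. ∎

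**Proof of Theorem 2.1.** Rescale so that $L=D=1$. Set $\varphi=\sqrt{\epsilon\delta/2}$ and $\gamma=1/(2dm)$. Privacy follows from Lemma B.1. We may treat the answers as exactly Gaussian, at a cost of $2R\gamma=\widetilde O(1/m)$ in excess risk.

*Linear case.* Query $g(x)=\nabla f(\cdot,x)$, receive $\hat g$, and minimize $\langle\hat g,w\rangle$ over $\mathcal W$. The excess risk is at most $2\mathbb E\|\hat g-\nabla F\|\le2(m^{-1/2}+\sigma\sqrt d)$.

*Convex case.* Work in the affine hull of $\mathcal W$. Let $\mathcal N\subset\mathcal W$ be a $\gamma$-net of size at most $(3/\gamma)^d$, and let $\hat F$ be the empirical loss. Put $K=\lceil3d\ln(1/\gamma)\rceil$, $R=2K$ and $\mathcal W_1=\mathcal W$.

For $r\le K$, let $c_r$ be the centroid of $\mathcal W_r$, and choose $w_r\in\mathcal N$ within $\gamma$ of it. Query subgradients at $w_r$ to obtain $\hat g_r=g_r+\xi_r$, where $g_r\in\partial\hat F(w_r)$ and $\xi_r$ is fresh $N(0,\sigma^2I)$ noise. Set
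$$\mathcal W_{r+1}=\{w\in\mathcal W_r:\langle\hat g_r,w-c_r\rangle\le0\}.$$
By Grünbaum's inequality, a cut through the centroid retains at most a $1-1/e$ fraction of the volume. Since $(1-1/e)^K<\gamma^d$, some point $y\in(1-\gamma)w^*+\gamma\mathcal W$ is removed at some step $r$. For this step $\langle\hat g_r,c_r-y\rangle<0$, so
$$\hat F(w_r)-\hat F(w^*)\le\langle g_r,w_r-w^*\rangle\le3\gamma\|\hat g_r\|+|\langle\xi_r,w_r-w^*\rangle|.$$
For each fixed $r$, given the past, the last inner product is Gaussian with variance at most $4\sigma^2$. The maximum over $r$ of the right side thus has expectation $\widetilde O(\sigma+1/m)$.

Next make the $K$ scalar queries $(f(w_r,x)-f(w_1,x))/2$, and output the iterate $\hat w$ with the smallest answer. This loses $\widetilde O(\sigma)$ more. Since $\sigma=\widetilde O(\sqrt d\,r_{\rm H})$,
$$\mathbb E[\hat F(\hat w)-\hat F(w^*)]\le\widetilde O(\sqrt d\,r_{\rm H}).\tag{2}$$

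It remains to pass to $F$. By optimality of $w^*$ and the subdifferential sum rule, there are $v(x)\in\partial f(w^*,x)$ whose population mean $\bar v$ satisfies $\langle\bar v,w-w^*\rangle\ge0$ on $\mathcal W$. Define
$$Y(w,x)=f(w,x)-f(w^*,x)-\langle v(x),w-w^*\rangle\in[0,4].$$
With bars for population means and hats for empirical means,
$$F(w)-F(w^*)\le2(\hat F(w)-\hat F(w^*))+4\|\bar v-\hat v\|+\bar Y(w)-2\hat Y(w).$$
Here $\mathbb E\|\bar v-\hat v\|\le m^{-1/2}$. Since $e^{-y}\le1-y/2$ on $[0,1]$, independence gives $\mathbb E\exp\big(\frac m8(\bar Y(w)-2\hat Y(w))\big)\le1$ for each $w$. Therefore
$$\mathbb E\max_{w\in\mathcal N}(\bar Y(w)-2\hat Y(w))\le\frac{8\ln|\mathcal N|}m=\widetilde O(d/m).$$
As $\hat w\in\mathcal N$ and $d/m\le\sqrt d\,r_{\rm H}$, combining these bounds with (2) completes the proof. ∎

**Remark B.2 (Rényi privacy).** Fix an order $\lambda>1$ and let $N$ be large. To sum bits, let each client first flip its bit with probability $p=N^{-1/\lambda}$. Run Algorithm 1 once with $\varphi^2=cp^{\lambda-1}$, for a constant $c>0$, and remove the bias. The error is $\widetilde O(\sqrt{pN}+1/\varphi)=\widetilde O(N^{(1-1/\lambda)/2})$.

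The two outcome laws $Q,Q'$ of any attack have likelihood ratio at most $1/p$. They also satisfy $\sum(\sqrt Q-\sqrt{Q'})^2\le\varphi^2$, by the proof of Lemma B.1 and convexity. The inequality $r^\lambda-1-\lambda(r-1)\le C_\lambda\max(1,r)^{\lambda-1}(\sqrt r-1)^2$ then bounds their Rényi divergence of order $\lambda$ by $O_\lambda(c)$.

For small $c$, classical protocols with this guarantee have error $\Omega(\sqrt N)$. Indeed, as in [5], uniform input bits remain independent given the transcript, and each retains constant expected variance. We do not claim that the quantum exponent is optimal.

## C Proof of Theorem 3.1

### C.1 Strategies as matrices

We use the following facts from Gutoski and Watrous [13], absorbing transposes into the notation. Fix a client's message spaces.

**(F1)** Strategies are represented by a compact convex set $\mathsf S$ of positive semidefinite matrices, and interacting adversaries by another such set $\mathsf T$. Each set contains a positive multiple of the identity, and $\mathrm{Tr}[TC]=1$ for $T\in\mathsf T$, $C\in\mathsf S$. Adversaries that end with a measurement correspond exactly to families $T_w\succeq0$ with $\sum_wT_w\in\mathsf T$. Outcome $w$ has probability $\mathrm{Tr}[T_wC]$.

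**(F2)** If $Q\succeq0$ and $\mathrm{Tr}[TQ]\le c$ for all $T\in\mathsf T$, then $Q\preceq cE$ for some $E\in\mathsf S$. This is their formula for the maximum probability of an outcome, applied to a small multiple of $Q$.

Separate clients together form a single strategy with matrix $\bigotimes_iC_i$, after reordering tensor factors. By (F1), a server is therefore a family $G_w\succeq0$ with $P(w)=\mathrm{Tr}[G_w\bigotimes_iC_i]$. The sum $G=\sum_wG_w$ satisfies
$$\mathrm{Tr}\Big[G\bigotimes_i\tilde C_i\Big]=1\quad\text{for all strategies }\tilde C_1,\dots,\tilde C_N.\tag{3}$$

### C.2 Privacy as a matrix inequality

**Lemma C.1.** *If $C,C'$ are $(\epsilon,\delta)$-indistinguishable, there is a strategy $E$ with*
$$\pm(C'-C)\preceq2\epsilon C+2\delta E.$$

*Proof.* Let $\mathsf Q=\{Q\succeq0:\pm(C'-C)\preceq2\epsilon C+Q\}$, a nonempty closed convex set.

Take a positive definite $T\in\mathsf T$, and put $\rho=T^{1/2}CT^{1/2}$ and $\rho'=T^{1/2}C'T^{1/2}$. By (F1), for each $0\preceq M\preceq I$, the matrix $T^{1/2}MT^{1/2}$ is the accepting element of an adversary. Hence the positive parts $(\rho'-e^\epsilon\rho)_+$ and $(e^{-\epsilon}\rho-\rho')_+$ each have trace at most $\delta$. Since $1-e^{-\epsilon}\le e^\epsilon-1\le2\epsilon$, the matrix
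$$Q_T=T^{-1/2}\big[(\rho'-e^\epsilon\rho)_++(e^{-\epsilon}\rho-\rho')_+\big]T^{-1/2}$$
belongs to $\mathsf Q$, and $\mathrm{Tr}[TQ_T]\le2\delta$.

For singular $T$, apply this to $T'=(1-\eta)T+\eta T_0$, with $T_0\in\mathsf T$ positive definite. Then $\mathrm{Tr}[TQ_{T'}]\le2\delta/(1-\eta)$. So $\inf_{Q\in\mathsf Q}\mathrm{Tr}[TQ]\le2\delta$ for every $T\in\mathsf T$.

The pairing is bilinear and $\mathsf T$ is compact and convex, so the minimax theorem gives
$$\inf_{Q\in\mathsf Q}\max_{T\in\mathsf T}\mathrm{Tr}[TQ]\le2\delta.$$
The infimum is attained, because a bound on $\mathrm{Tr}[T_0Q]$ confines $Q$ to a compact set. Now apply (F2). ∎

### C.3 The quantum inequality

**Step 1: Splitting the perturbation.** Put $a=2\epsilon$ and $b=2\delta\le a$. Let $\Delta_i=C_i'-C_i$, and take $E_i$ from Lemma C.1. Write $V_i=C_i^{1/2}$ and $U_i=E_i^{1/2}$, and form the block row $\Omega_i=[\sqrt a\,V_i\ \ \sqrt b\,U_i]$.

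Since $\pm\Delta_i\preceq\Omega_i\Omega_i^\dagger$, we have $\Delta_i=\Omega_iZ^i\Omega_i^\dagger$ for a Hermitian contraction $Z^i$. Explicitly, $Z^i=\Omega_i^+\Delta_i(\Omega_i^+)^\dagger$, where $\Omega_i^+$ is the pseudoinverse. Expanding in blocks gives $\Delta_i=A_i+H_i+S_i$, where
$$A_i=aV_iZ^i_{11}V_i,\qquad H_i=\sqrt{ab}\,(V_iZ^i_{12}U_i+U_iZ^i_{21}V_i),\qquad S_i=bU_iZ^i_{22}U_i.$$
These satisfy
$$\pm A_i\preceq aC_i,\qquad\pm H_i\preceq\sqrt{ab}\,(C_i+E_i),\qquad\pm S_i\preceq bE_i.\tag{4}$$

Define the seminorm $\|Y\|_G=\mathrm{Tr}[GYY^\dagger]^{1/2}$. Let $V=\bigotimes_iV_i$. Let $K_i$ be $aZ^i_{11}$ acting on factor $i$, and put $K=\sum_iK_i$. Let $Y_i$ be $V$ with its $i$th factor replaced by $U_iZ^i_{21}$. By (3),
$$\|VK_i\|_G\le a,\qquad\|Y_i\|_G\le1.$$

**Step 2: Near-orthogonality.** Put $\nu=\|VK\|_G$, $u=a\sqrt N$ and $\beta=N\sqrt{ab}$. We claim that
$$\nu\le u+6\beta.\tag{5}$$

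For $i\ne j$, write
$$\langle M_i,M_j\rangle=\mathrm{Tr}\Big[G\Big(M_i\otimes M_j\otimes\bigotimes_{k\ne i,j}C_k\Big)\Big].$$
Expanding the square gives $\nu^2\le u^2+\sum_{i\ne j}\langle A_i,A_j\rangle$. By (3), $\langle\Delta_i,\Delta_j\rangle=1-1-1+1=0$. With $J_i=H_i+S_i$, this says
$$\langle A_i,A_j\rangle=-\langle A_i,J_j\rangle-\langle J_i,A_j\rangle-\langle J_i,J_j\rangle.$$

If $\pm M\preceq Q$ and $\pm M'\preceq Q'$, then $\pm M\otimes M'\preceq Q\otimes Q'$. To see this, average $(Q+M)\otimes(Q'\mp M')$ and $(Q-M)\otimes(Q'\pm M')$. Hence (3) and (4) give
$$|\langle A_i,S_j\rangle|\le ab,\qquad|\langle J_i,J_j\rangle|\le(2\sqrt{ab}+b)^2\le9ab.$$
This is where we need each $E_i$ to be a strategy.

For the remaining terms we sum over $i$ before applying Cauchy–Schwarz. For fixed $j$,
$$\Big|\sum_{i\ne j}\langle A_i,H_j\rangle\Big|=2\sqrt{ab}\,\Big|\mathrm{Re}\,\mathrm{Tr}\big[GV(K-K_j)Y_j^\dagger\big]\Big|\le2\sqrt{ab}\,(\nu+a).$$
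Altogether, $\nu^2\le u^2+4\beta(\nu+u)+11\beta^2$. Therefore
$$(\nu-2\beta)^2\le u^2+4\beta u+15\beta^2\le(u+4\beta)^2,$$
which proves (5).

**Step 3: Applying the test function.** Put $G_t=\sum_wt(w)G_w$ and $\tau^2=\mathbb E_Pt^2$. Since $\mathrm{Tr}[G_wVV^\dagger]=P(w)$, two applications of Cauchy–Schwarz give, for any matrix $Y$,
$$|\mathrm{Tr}[G_tVY^\dagger]|\le\sum_w|t(w)|\sqrt{P(w)}\sqrt{\mathrm{Tr}[G_wYY^\dagger]}\le\tau\|Y\|_G.$$
Now
$$N(\mathbb E_{\bar P}t-\mathbb E_Pt)=\sum_i\mathrm{Tr}\Big[G_t\Big(\Delta_i\otimes\bigotimes_{k\ne i}C_k\Big)\Big].$$
We bound the three parts in absolute value.

- The $A_i$ together contribute at most $\tau\nu$, by taking $Y=VK$.
- Each $H_i$ contributes at most $2\sqrt{ab}\,\tau$, by taking $Y=Y_i$.
- Each $S_i$ contributes at most $bB$, by (3) and (4).

By (5), the total is at most $(u+8\beta)\tau+NbB$. Dividing by $N$ gives (1).

### C.4 Classical clients

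We use the following theorem [20]. Two $(\epsilon,\delta)$-indistinguishable classical strategies with finite communication arise by applying a common interactive post-processing to one sample from, respectively,
$$\pi=\Big(\delta,\ \frac{(1-\delta)e^\epsilon}{1+e^\epsilon},\ \frac{1-\delta}{1+e^\epsilon},\ 0\Big)$$
and the reversed vector $\pi'$.

Replace $t$ by its conditional expectation given the $N$ independent samples. This increases neither its second moment nor its supremum. Write $\pi'-\pi=k\pi+e$, where $k=(0,e^{-\epsilon}-1,e^\epsilon-1,0)$ and $\|e\|_1=2\delta$. Under $\pi$, the function $k$ has mean zero, and $|k|\le2\epsilon$. The average of $N$ independent copies thus has $L^2$ norm at most $2\epsilon/\sqrt N$. Cauchy–Schwarz bounds its contribution by $2\epsilon\tau/\sqrt N$, and $e$ contributes at most $2\delta B$. ∎

## D Proofs of Theorem 3.2 and Corollary 3.4

**Proof of Theorem 3.2.** Rescale so that $L=D=1$. Let $\mathcal W$ be the unit ball, $\mathcal X=\{\pm1\}^d$ and $f(w,x)=-\langle w,x\rangle/\sqrt d$. Records have independent coordinates with mean vector $\theta$, so the excess risk of $w$ is $(\|\theta\|-\langle w,\theta\rangle)/\sqrt d$.

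Suppose the excess risk is at most $q/8$ for all $\theta$, where $0<q\le1/2$. It suffices to prove that $q\gtrsim r^*$.

**Step 1: Accuracy forces correlation.** Define $\kappa>1$ by $q^2=1/(2\kappa+1)$. Draw the coordinates of $\theta$ independently with density proportional to $(1-y^2)^{\kappa-1}$ on $(-1,1)$. Then $\mathbb E\theta_k^2=q^2$ and $\mathbb E\theta_k^4\le3q^4$. Hölder's inequality gives $q\sqrt{d/3}\le\mathbb E\|\theta\|\le q\sqrt d$.

Let $w$ be the output rounded to a $1/8$-net of the unit ball with at most $17^d$ points. Then
$$\mathbb E\langle w,\theta\rangle\ge q\sqrt d\,\big(3^{-1/2}-\tfrac18-\tfrac18\big)\ge q\sqrt d/4.$$
Number all the records $x_1,\dots,x_m$. Beta conjugacy gives $\mathbb E[\theta\mid\mathbf X]=\sum_jx_j/(m+2\kappa)$, and $w$ is independent of $\theta$ given $\mathbf X$. Therefore
$$\Gamma:=\mathbb E\sum_{j=1}^m\langle w,x_j-\theta\rangle=2\kappa\,\mathbb E\langle w,\theta\rangle\ge\frac{\sqrt d}{6q}.\tag{6}$$
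Also $\Gamma\le\mathbb E\|\sum_j(x_j-\theta)\|\le\sqrt{md}$, so $q\gtrsim m^{-1/2}$.

**Step 2: Privacy limits correlation.** Draw a fresh record $x$ with mean $\theta$ and a uniform position in $[n]$. Let $C_i$ be client $i$'s strategy on $X_i$. Let $C_i'$ be its strategy when $x$ replaces the record in that position. Write $\mathbb E_0$ for expectation with no replacement, and $\mathbb E_1$ for expectation with replacement at a uniformly random client. Both include the randomness of $\theta$ and the data.

Put $Y=\langle w,x-\theta\rangle$. Since the data are i.i.d. given $\theta$, we have $\mathbb E_1Y=\Gamma/m$. Without replacement, $x$ is independent of $w$ given $\theta$. In that case $Y$ is centered and 1-subgaussian, by Hoeffding's lemma.

Set $B=\sqrt{2\ln(2/\delta)}$ and $Z=(|Y|-B)_+$. Apply Theorem 3.1 to $t=\mathrm{clip}_BY$, conditionally on $\theta$, $\mathbf X$, $x$ and the position. Averaging and using Jensen's inequality gives
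$$\frac\Gamma m\le\frac{2\epsilon}{\sqrt N}+16\sqrt{\epsilon\delta}+2\delta B+\mathbb E_0Z+\mathbb E_1Z.\tag{7}$$

**Step 3: The tails.** For fixed $w$ and $\theta$ and a fresh record, $\Pr(Z>z)\le\delta e^{-z^2/2}$ for all $z\ge0$. Integrating gives $\mathbb EZ\le2\delta$ and $\mathbb Ee^{Z^2/4}\le1+\delta$. In particular, $\mathbb E_0Z\le2\delta$.

Let $Z_j(w)$ be the same quantity for record $x_j$. Independence given $\theta$ and a union bound on exponential moments over the net give
$$\mathbb E\max_w\tfrac14\sum_jZ_j(w)^2\le d\ln17+m\delta.$$
Thus $\mathbb E_1Z^2\le4(3d/m+\delta)$. Privacy gives $\Pr_1(Z>0)\le e^\epsilon\delta+\delta\le4\delta$. By Cauchy–Schwarz,
$$\mathbb E_1Z\le7\sqrt{\delta d/m}+4\delta.$$

Assumption 2 implies $\delta\le\delta B\le\sqrt{2\epsilon\delta}$. Combining (6) and (7),
$$\frac1q\lesssim\frac m{\sqrt d}\Big(\frac\epsilon{\sqrt N}+\sqrt{\epsilon\delta}+\sqrt{\frac{\delta d}m}\Big)=\frac1{r_{\rm loc}}+\frac1{r_{\rm H}}+\frac1{r_{\rm pub}}.$$
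Together with $q\gtrsim m^{-1/2}$, this gives $q\gtrsim r^*$.

For classical clients, the term $16\sqrt{\epsilon\delta}$ is absent from (7). The additional hypothesis gives $\delta\le\delta B\lesssim\epsilon/\sqrt N$, so $1/r_{\rm H}$ drops out. ∎

**Proof of Corollary 3.4.** The three upper bounds come from a constant output, from randomized response, and from Lemma B.1 with $R=1$ and $\gamma=(2N)^{-2}$. In the last case the estimated sum is clipped to $[0,N]$.

For the lower bound, let $\alpha_0$ be the worst-case error. Comparing inputs with sums $0$ and $1$ gives $1-4\alpha_0^2\le4e\alpha_0^2+1/2$, so $\alpha_0\gtrsim1$. It is therefore enough to bound $\alpha=\max\{\alpha_0,1\}$ from below. We may assume $16\alpha\le N$.

Clip the output $y$ to $[0,8\alpha]$, and draw the bits independently with mean $\theta\in[0,8\alpha/N]$. Then
$$\mathbb E(y-N\theta)^2\le(\alpha+\sqrt{8\alpha})^2\le16\alpha^2.$$
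The polynomial $\mu(\theta)=\mathbb Ey$ satisfies $\mu(0)\le\alpha$ and $\mu(8\alpha/N)\ge4\alpha$. So $\mu'(\theta)\ge3N/8$ at some $\theta\le1/2$. There,
$$\frac1N\sum_i\big(\mathbb E[y\mid x_i=1]-\mathbb Ey\big)=\frac{(1-\theta)\mu'(\theta)}N\ge\frac3{16}.$$
Apply Theorem 3.1 conditionally on the bits, with $C_i'$ the strategy on input $1$ and $t=y-N\theta$. (Round $y$ to finer and finer grids if its range is infinite.) Averaging gives
$$\frac3{16}\le4\alpha\Big(\frac{2\epsilon}{\sqrt N}+16\sqrt{\epsilon\delta}\Big)+16\delta\alpha.$$
Since $\delta\le\sqrt{\epsilon\delta}$, the claim follows. ∎

## E Proof of Theorem 4.1

Put $\zeta=\gamma/(1+e^\epsilon)$.

**Step 1: Small joint rotations.** We claim that there is $\eta\in(0,1)$ with the following property. Every family $(U_{\mathbf X})$ in $SU(2)$ with $\|U_{\mathbf X}-I\|\le\eta$ is a product of factors that each depend on only one client's data, and all partial products lie within $\zeta$ of $I$.

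Write $U_{\mathbf X}=\prod_{\mathbf z}U_{\mathbf z}^{\mathbb 1[\mathbf X=\mathbf z]}$, a finite product over databases $\mathbf z$. Every $U\in SU(2)$ near $I$ is a commutator $PQP^{-1}Q^{-1}$ with $\|P-I\|,\|Q-I\|=O(\|U-I\|^{1/2})$ [23]. For bits $e,e'$, this gives
$$U^{ee'}=P^eQ^{e'}P^{-e}Q^{-e'}.$$
Take $e=\mathbb 1[X_1=z_1]$, let $e'$ indicate that all the remaining clients match $\mathbf z$, and recurse on $Q^{\pm e'}$. The number of factors depends only on $n$, $N$ and $|\mathcal X|$. Each factor tends to $I$ as $\eta\to0$, which proves the claim.

**Step 2: Weak bits.** Encode the output of $\mathcal M(\mathbf X)$ as a bit string. Given that string, let $b_1,\dots,b_T$ be independent noisy copies of its coordinates, each correct with probability $(1+\eta)/2$. Use enough copies that majority vote recovers the whole string with probability at least $1-\gamma$.

Every prefix $b_{<t}$ is a post-processing of $\mathcal M(\mathbf X)$, so it is $(\epsilon,\delta)$-DP. Moreover,
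$$p_t=\Pr(b_t=1\mid\mathbf X,b_{<t})\in\Big[\frac{1-\eta}2,\frac{1+\eta}2\Big].$$
Hence $\sqrt{1-p_t}\,|0\rangle+\sqrt{p_t}\,|1\rangle$ is obtained from $|+\rangle$ by a rotation within $\eta$ of $I$.

**Step 3: The protocol.** At stage $t$, every party holds a copy of $b_{<t}$. The server circulates a fresh qubit in state $|+\rangle$. The clients apply the factors from Step 1 for the rotation above, each controlling on its own copy of $b_{<t}$. The qubit then circulates once more, and each party copies it in the computational basis with a CNOT.

After stage $T$, the server's register has exactly the law of $(b_1,\dots,b_T)$. Majority vote therefore gives the required output.

At any time during stage $t$, the global state is
$$\sum_{b_{<t}}\sqrt{\Pr(b_{<t}\mid\mathbf X)}\ |\text{copies of }b_{<t}\rangle\otimes|\chi_{b_{<t},\mathbf X}\rangle,$$
where $\chi_{b_{<t},\mathbf X}$ describes the current qubit and its copies. By Step 1, this last vector is within $\zeta$ of a vector that depends on neither $b_{<t}$ nor $\mathbf X$.

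Client $i$ holds a copy of $b_{<t}$, so tracing out its registers makes $b_{<t}$ classical. The state outside client $i$ is thus within trace distance $\zeta$ of a data-independent post-processing of $b_{<t}$. It therefore satisfies DP with parameters $(\epsilon,\ \delta+(1+e^\epsilon)\zeta)=(\epsilon,\ \delta+\gamma)$. ∎
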